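\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\1}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\btheta}{\boldsymbol\theta}
\DeclareMathOperator{\Var}{Var}

\title{\bfseries Noise-optimal Best-item Learning in Random Utility Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $(\epsilon,\delta)$-PAC identification of the best of $n$ items when each round reveals the winner of a chosen $k$-subset under a Random Utility Model (RUM) with iid noise. Saha and Gopalan (2020) showed that $O(\frac{n}{c^2\epsilon^2}\ln\frac k\delta)$ rounds suffice, where $c$ is a minimum-advantage constant. We prove that the worst-case rate under their hypothesis is $\Theta\big(\frac{n\ln(1/\delta)+k\ln k}{c^2\epsilon^2}\big)$. We then find the optimal rate for each log-concave noise distribution separately. If $h_j$ is the hazard rate of the noise at its upper $1/j$ quantile and $\epsilon\le 1/(100h_k)$, the minimax sample complexity is, up to absolute constants,
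\[
\frac{n\ln(1/\delta)}{h_k^2\epsilon^2}+\max_{2\le j\le k}\frac{j\ln(j/\delta)}{h_j^2\epsilon^2}.
\]
For fixed $\delta$ and large $n$, this improves the earlier bound by a factor $\ln^2k$ for Gaussian noise and $k^2\ln k$ for uniform noise. For small $\epsilon$ we also obtain the optimal rate under full-ranking feedback, and under top-$m$ feedback when $n\ge k^2$ or the noise is one of the standard examples.
\end{abstract}

\section{Introduction}

In a random utility model, a user who is offered a set of items perturbs their utilities by noise and picks the largest. Gumbel noise gives the Plackett-Luce model and Gaussian noise gives the probit model. A basic learning task is to find a nearly best item by offering sets of $k$ items adaptively and observing the choices.

\citet{SG20} posed this task for general noise. Assuming that ratios of winning probabilities grow with utility gaps at a rate of order at least $c$, they gave an algorithm that uses $O(\frac n{c^2\epsilon^2}\ln\frac k\delta)$ rounds. Their lower bound, $\Omega(\frac n{c^2\epsilon^2}\ln\frac1\delta)$, is built from Gumbel noise. This leaves two questions. Is the factor $\ln k$ necessary? And for noise other than Gumbel, can large subsets make learning faster? We answer the first in general and the second for all log-concave noise, a class that contains every example worked out in their paper.

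\textbf{Our contributions:} Under the hypothesis of \citet{SG20}, we replace the multiplicative $\ln k$ by an additive $k\ln k$, and show that this term is necessary.

Our main result (Theorem~\ref{thm:main}) determines the minimax sample complexity for every log-concave noise distribution, all $n\ge k\ge2$, all $\delta\le1/8$ and all $\epsilon\le1/(100h_k)$. Its constants are absolute, and the utilities are unrestricted. The reason for the gain is as follows. If the best item of a set wins with probability about $1/j$, then its advantage over the other items is governed by the hazard rate $h_j$, which increases with $j$. Sets with small $j$ can have a weak advantage, but half of such a set can be discarded cheaply. So the learner pays for a weak advantage only once, in its last set.

We extend the analysis to top-$m$ feedback for small $\epsilon$, where $h_k^2$ is replaced by a sum $\Lambda_{k,m}$ over the $m$ visible ranks. Table~\ref{tab} lists the resulting rates for the standard distributions.

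\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Noise & Winner & Top-$m$, $m<k$ & Full ranking\\
\midrule
Gumbel & $1$ & $m$ & $k$\\
Exponential (Weibull of shape $1$) & $1$ & $km/(k-m)$ & $k^2$\\
Gamma$(2,1)$ & $1$ & $k\ln\frac{k}{k-m}$ & $k\ln k$\\
Gaussian & $\ln k$ & $m\ln(ek/m)$ & $k$\\
Uniform & $k^2$ & $k^2$ & $k^2$\\
\bottomrule
\end{tabular}
\caption{For noise of unit scale and small $\epsilon$, the minimax sample complexity is of order $\epsilon^{-2}\big(\frac{n\ln(1/\delta)+k\ln k}{\Gamma}+\ln\frac1\delta\big)$, where $\Gamma$ is the entry shown. The bound of \citet{SG20} is $\frac{n}{m\epsilon^2}\ln\frac k\delta$ in every row.}
\label{tab}
\end{table}

\textbf{Related Work:} The closest work is \citet{SG20}, whose problem and group-by-group tournament we adopt. Our halving step is the median elimination of \citet{EMM06}. \citet{SG19} already used median elimination to obtain $O(\frac n{\epsilon^2}\ln\frac1\delta)$ rounds in the Plackett-Luce model when sets of any size up to $k$ may be played. For sets of size exactly $k$, their bound keeps the factor $\ln k$. Instance-dependent bounds for that model appear in \citet{SG20b}. \citet{HBH21} identify an item that is the likeliest winner of every set containing it, with bounds in terms of additive gaps between winning probabilities. \citet{GS22} obtain faster rates from correlated noise.

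In non-adaptive parameter estimation, \citet{VY17} discovered that the value of a large comparison set depends on the noise, including the gain of $k^2$ for uniform noise. \citet{AMM26} learn an approximate ranking of one fixed set under log-concave noise. Their bounds are worst-case over distributions of variance at most $V$, and they prove an advantage inequality with rate of order $1/\sqrt V$. For the best item of a set, our Lemma~\ref{lem:hazard} replaces that rate by $h_j$. Our top-$m$ scores are a censored form of classical linear rank statistics \citep{HS67}, and our lower bounds use the change of measure of \citet{KCG16}.

\textbf{Organization:} Sections~\ref{sec:prelim} and~\ref{sec:prob} set up the model and the problem. Section~\ref{sec:adv} relates advantages to hazard rates. Section~\ref{sec:wi} treats winner feedback, Section~\ref{sec:tr} treats top-$m$ feedback, and Section~\ref{sec:conc} lists what remains open. Proofs are in the appendix.

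\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} Let $[n]=\{1,\dots,n\}$. We write $A\lesssim B$ if $A\le KB$ for an absolute constant $K$, and $A\asymp B$ if also $B\lesssim A$. These constants never depend on the noise distribution. The binary relative entropy is $kl(x,y)$.

\subsection{Random Utility Models with Log-concave Noise}

Item $i$ has an unknown utility $\theta_i\in\R$, and $\Delta_{ij}=\theta_i-\theta_j$. Each play of a set $S$ draws fresh values $X_i=\theta_i+\zeta_i$, $i\in S$, with $\zeta_i$ iid from a distribution $\cD$. This distribution has density $f$, distribution function $F$ and tail $\bar F=1-F$. We write $\Pr(i|S)$ for the probability that $X_i$ is the largest value in $S$.

The noise is \emph{log-concave} if $\ln f$ is concave. In that case we take $f=0$ outside the interior of the support. For $u\in(0,1)$, define $x_u$ by $\bar F(x_u)=u$, and put
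\[
\psi(u)=f(x_u),\qquad h_j=j\,\psi(1/j),\qquad \lambda(u)=\frac{\psi(u)}{u(1-u)}.
\]
Thus $h_j$ is the hazard rate $f/\bar F$ at $x_{1/j}$. Log-concavity gives $h_2\le h_3\le\cdots$.

\section{Problem Setting}\label{sec:prob}

Fix $n\ge k\ge2$. In each round the learner plays a set of exactly $k$ distinct items, chosen in the light of earlier rounds. The vector $\btheta\in\R^n$ is arbitrary, and ties are allowed.

\subsection{Feedback models}

Under \emph{top-$m$ feedback}, $1\le m\le k-1$, the learner sees the $m$ items with the largest values $X_i$, in order. The case $m=1$ is \emph{winner feedback} and the case $m=k-1$ is \emph{full ranking}.\footnote{\citet{SG20} also describe a ranking as a sequence of freshly drawn winners. This agrees with sorting a single draw for Gumbel noise, but not in general. We always sort a single draw.}

\subsection{PAC Objective and Minimax Sample Complexity}

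An item $i$ is $\epsilon$-optimal if $\theta_i>\max_j\theta_j-\epsilon$. An algorithm is $(\epsilon,\delta)$-PAC on an instance if it stops almost surely and returns an $\epsilon$-optimal item with probability at least $1-\delta$. We assume $\delta\le1/8$ throughout.

For a known $\cD$, let $T_m^*(\cD)$ be the infimum, over algorithms with top-$m$ feedback that are $(\epsilon,\delta)$-PAC for every $\btheta$, of the supremum over $\btheta$ of the expected number of rounds.

\section{Connecting Subsetwise Advantages to Hazard Rates}\label{sec:adv}

The minimum-advantage hypothesis of \citet{SG20} is that, for some $c\in(0,\frac12)$,
\begin{equation}\label{eq:MA}
\Pr(a|S)\ge\Big(1+\frac{4c\,\Delta_{ab}}{1-2c}\Big)\Pr(b|S)
\quad\text{whenever }|S|=k,\ a,b\in S,\ \Delta_{ab}\ge0. \tag{MA}
\end{equation}
A single constant must here serve for all sets, including those with only two real contenders. We let the advantage depend on the number of contenders. A best item of a $k$-set, that is, one of largest utility, wins with probability at least $1/k$ (Lemma~\ref{lem:swap}).

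\begin{defn}[Effective size and advantage profile]
The effective size of a $k$-set $S$ with best item $a$ is $j(S)=\max\{2,\lceil1/\Pr(a|S)\rceil\}\in\{2,\dots,k\}$. Numbers $\gamma_2,\dots,\gamma_k\in(0,1]$ form an $\epsilon$-profile of an instance if
\[
\Pr(b|S)\le(1-s\gamma_{j(S)})\Pr(a|S)
\]
for all such $S$ and $a$, all $s\in(0,1]$, and all $b\in S$ with $\Delta_{ab}\ge s\epsilon$.
\end{defn}

\begin{lem}[Profile from the minimum advantage]\label{lem:MA}
If \eqref{eq:MA} holds and $\epsilon\le\frac12$, then $\gamma_j=2c\epsilon$ is an $\epsilon$-profile.
\end{lem}

\begin{lem}[Profile from the hazard rate]\label{lem:hazard}
There is an absolute constant $\kappa>0$ with the following property. If $\cD$ is log-concave, $a$ is a best item of a $k$-set $S$, and $b\in S$ has $\Delta_{ab}\ge\Delta>0$, then
\[
\Pr(b|S)\le\big(1-\kappa\min\{1,\Delta h_{j(S)}\}\big)\Pr(a|S).
\]
In particular, $\gamma_j=\kappa\min\{1,\epsilon h_j\}$ is an $\epsilon$-profile for every $\btheta$.
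\end{lem}

Both lemmas are proved in Appendix~\ref{app:adv}.

\begin{rem}
For log-concave noise, a constant $c$ that satisfies \eqref{eq:MA} for all $\btheta$ is at most $h_2$. Indeed, when the other $k-2$ utilities tend to $-\infty$, the ratio $\Pr(a|S)/\Pr(b|S)$ tends to a function of $\Delta_{ab}$ whose slope at $0$ is $4\int f^2\le4h_2$. So no choice of $c$ captures the growth of $h_j$.
\end{rem}

\section{A noise-optimal algorithm for the winner feedback model}\label{sec:wi}

\subsection{The \textit{Halve-then-Select} algorithm}

Algorithm~\ref{alg} splits the surviving items into groups of $k$ and discards the half of each group with the fewest wins. When at most $k$ items are left, it plays one last set and returns its most frequent winner. Write $\bar\gamma=\min\{\gamma_j: j\ge k/4\}$.

\textbf{Key idea:} If the best item of a group wins with probability above $4/k$, it survives the halving without being compared to its close rivals. Otherwise the effective size is at least $k/4$, and the advantage is at least $\bar\gamma$. Small effective sizes therefore matter only in the last set. There, the union bound over rivals costs a factor of order $j(S)$, not $k$.

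\begin{algorithm}[ht]
\caption{\textit{Halve-then-Select} (ties are broken arbitrarily)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n$, $k$, $\delta$ and an $\epsilon$-profile $\gamma_2,\dots,\gamma_k$
\STATE \textbf{Initialize:} $A\leftarrow[n]$, $\ell\leftarrow1$
\WHILE{$|A|>k$}
\STATE $s_\ell\leftarrow\frac1{2\ell(\ell+1)}$, \ $\delta_\ell\leftarrow\delta2^{-\ell-1}$, \ $t_\ell\leftarrow\big\lceil\frac{8k}{s_\ell^2\bar\gamma^2}\ln\frac3{\delta_\ell}\big\rceil$
\STATE Form $\lfloor|A|/k\rfloor$ disjoint groups of $k$ items of $A$
\STATE Play each group $t_\ell$ times and delete from $A$ its $\lfloor k/2\rfloor$ items with the fewest wins
\STATE $\ell\leftarrow\ell+1$
\ENDWHILE
\STATE Extend $A$ to any $k$-set $S$, and play $S$ for $t_*=\big\lceil\max_{2\le j\le k}\frac{32j}{\gamma_j^2}\ln\frac{6j}\delta\big\rceil$ rounds
\STATE \textbf{Output:} the item with the most wins in these $t_*$ rounds
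\end{algorithmic}
\end{algorithm}

\begin{thm}[\textit{Halve-then-Select}: Correctness and Sample Complexity]\label{thm:ub}
On every instance with $\epsilon$-profile $(\gamma_j)$, Algorithm~\ref{alg} is $(\epsilon,\delta)$-PAC, and its number of rounds $T$ satisfies
\[
T\lesssim\frac n{\bar\gamma^2}\ln\frac1\delta+\max_{2\le j\le k}\frac j{\gamma_j^2}\ln\frac j\delta.
\]
\end{thm}

\begin{cor}[Model specific guarantees]\label{cor:ub}
(a) Under \eqref{eq:MA}, for any noise distribution and $\epsilon\le\frac12$,
\[
T\lesssim\frac{n\ln(1/\delta)+k\ln k}{c^2\epsilon^2}.
\]
(b) For log-concave noise and every $\epsilon>0$,
\[
T\lesssim\frac{n\ln(1/\delta)}{\min\{1,\epsilon h_k\}^2}+\max_{2\le j\le k}\frac{j\ln(j/\delta)}{\min\{1,\epsilon h_j\}^2}.
\]
\end{cor}

The proofs are in Appendix~\ref{app:ub}.

\subsection{Matching Lower Bounds}

The first lower bound shows that Corollary~\ref{cor:ub}(a) is the best guarantee that follows from \eqref{eq:MA}.

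\begin{thm}[Lower bound under the minimum advantage]\label{thm:lbMA}
For $c\le\frac14$ and $\epsilon\le\frac12$, there is a Gumbel distribution $\cD$ that satisfies \eqref{eq:MA} for all $\btheta$ and has
$T_1^*(\cD)\gtrsim\frac{n\ln(1/\delta)+k\ln k}{c^2\epsilon^2}$.
\end{thm}

The second holds for each log-concave distribution and matches Corollary~\ref{cor:ub}(b).

\begin{thm}[Minimax sample complexity for every log-concave noise]\label{thm:main}
For every log-concave $\cD$, all $n\ge k\ge2$, $\delta\le\frac18$ and $\epsilon\le1/(100h_k)$,
\[
T_1^*(\cD)\asymp\frac{n\ln(1/\delta)}{h_k^2\epsilon^2}+\max_{2\le j\le k}\frac{j\ln(j/\delta)}{h_j^2\epsilon^2}.
\]
\end{thm}

The proofs are in Appendix~\ref{app:lb}. The hard instance for the $j$-th term has $j$ contenders. The other items are placed so that the maximum of $k$ of them lies near the contenders' upper $1/j$ quantile. Every set containing a contender then has effective size of order $j$, so the learner cannot imitate small sets by padding with poor items.

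\begin{rem}
At unit scale, $h_j^2\asymp1$ for Gumbel, exponential and Gamma$(2,1)$ noise, $h_j^2\asymp\ln j$ for Gaussian noise, and $h_j=j$ for uniform noise. In the range of Theorem~\ref{thm:main},
\[
T_1^*(\text{Gaussian})\asymp\frac1{\epsilon^2}\Big(\frac{n\ln(1/\delta)}{\ln k}+k\Big),\qquad
T_1^*(\text{Uniform})\asymp\frac1{\epsilon^2}\Big(\frac n{k^2}+1\Big)\ln\frac1\delta.
\]
Intermediate values of $j$ can also dominate. Exponential noise conditioned on $[0,\ln j_0]$ has $h_j=1+j/(j_0-1)$, and for $2\le j_0\le k$ the maximum is attained at $j\asymp j_0$.
\end{rem}

\section{Results for top-$m$ ranking feedback}\label{sec:tr}

In this section $\cD$ is log-concave and $2\le m\le k-1$. For $2\le j\le k$ and $1\le r\le j-1$, put
\[
\Lambda_{j,r}=\sum_{i=1}^r\lambda(i/j)^2,\qquad m_j=\max\{1,\lfloor jm/k\rfloor\}.
\]
Note that $\Lambda_{j,1}\asymp h_j^2$.

\subsection{Algorithm with rank scores}

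\textbf{Main idea:} We keep the structure of Algorithm~\ref{alg}. In each set, a pilot whose length does not depend on $\epsilon$ first finds a \emph{core} of items with nearly the largest utility. Each core item is then scored by its rank within the core, with weights built from $\lambda$. Appendix~\ref{app:tralg} gives the details.

\begin{thm}[Top-$m$ feedback: Correctness and Sample Complexity]\label{thm:trub}
There is $\epsilon_0=\epsilon_0(\cD,k)>0$ such that for all $\epsilon\le\epsilon_0$, $n\ge k$ and $\delta\le\frac18$,
\[
T_m^*(\cD)\lesssim\frac1{\epsilon^2}\Big(\frac{n\ln(1/\delta)}{\Lambda_{k,m}}+\max_{2\le j\le k}\frac{j\ln(j/\delta)}{\Lambda_{j,m_j}}\Big).
\]
\end{thm}

\subsection{Lower Bound: top-$m$ feedback}

\begin{thm}[Top-$m$ feedback: lower bound]\label{thm:trlb}
There is $\epsilon_0=\epsilon_0(\cD,k)>0$ such that for all $\epsilon\le\epsilon_0$, $n\ge k$ and $\delta\le\frac18$,
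\[
T_m^*(\cD)\gtrsim\frac1{\epsilon^2}\Big(\frac{n\ln(1/\delta)+k\ln k}{\Lambda_{k,m}}+\max_{2\le j\le k}\frac{j\ln(j/\delta)}{\Lambda_{j,j-1}}\Big).
\]
\end{thm}

\begin{cor}[Optimality]\label{cor:tr}
The bounds of Theorems~\ref{thm:trub} and~\ref{thm:trlb} agree up to absolute constants in each of these cases: (a) $m=k-1$; (b) $n\ge k^2$; (c) $\cD$ is one of the distributions in Table~\ref{tab}, where the rate is the one shown there.
\end{cor}

The proofs are in Appendix~\ref{app:tr}. The familiar gain of a factor $m$ over winner feedback is thus specific to the noise. For uniform noise, the full ranking is worth only a constant factor more than the winner. For exponential noise and $n\ge k^2$, it is worth a factor $k^2$.

\section{Conclusion and Future Directions}\label{sec:conc}

For log-concave noise, the hazard rates $h_2,\dots,h_k$ determine the cost of learning the best item from winners of $k$-subsets. Several questions remain. For $\epsilon>1/(100h_k)$ we have the upper bound of Corollary~\ref{cor:ub}(b), but no matching lower bound for each distribution. Under top-$m$ feedback, we have not determined how large $\epsilon_0$ can be. Outside the cases of Corollary~\ref{cor:tr}, the terms of our two bounds that do not involve $n$ may differ. Our absolute constants are large, and we have not tried to reduce them. Finally, it would be interesting to characterize heavy-tailed noise, for which the hazard rate decreases.

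\appendix
\section*{\centering Supplementary Material}

\section{Appendix for Section~\ref{sec:adv}}\label{app:adv}

\subsection{Two basic lemmas}

The first lemma collects standard facts; for the concavity of $\psi$ see \citet{B96}. For $z\ge0$, let $G_z(u)=\bar F(x_u+z)$. This is the probability that an item of utility $-z$ exceeds $x_u$.

\begin{lem}\label{lem:shape}
Let $\cD$ be log-concave. Then $\psi$ is concave and $\psi(u)/u$ is nonincreasing. The ratio $G_z(u)/u$ is nondecreasing in $u$ and is at most $e^{-z\psi(u)/u}$. For $u,v\in(0,1)$ and $x\in\R$,
\begin{align}
\psi(v)&\ge\psi(u)\min\Big\{\frac vu,\frac{1-v}{1-u}\Big\},\label{eq:psi}\\
f(x)&\le\psi(u)\Big(\frac{\bar F(x)}u+\frac{F(x)}{1-u}\Big),\label{eq:f}\\
\lambda(v)&\le\lambda(u)\Big(\frac uv+\frac{1-u}{1-v}\Big).\label{eq:lam}
\end{align}
In particular $f\le h_2$, and $h_j\ge h_k/8$ whenever $\max\{2,k/4\}\le j\le k$.
\end{lem}

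\begin{proof}
The function $\psi$ is locally Lipschitz, and almost everywhere $\psi'(u)=-(\ln f)'(x_u)$, which is nonincreasing in $u$. So $\psi$ is concave. Since it is also positive, $\psi(u)/u$ is nonincreasing and $\psi(u)/(1-u)$ is nondecreasing. This gives \eqref{eq:psi}. Exchanging $u$ and $v$ gives $\psi(v)\le\psi(u)(\frac vu+\frac{1-v}{1-u})$, which yields \eqref{eq:f} and \eqref{eq:lam}.

The hazard rate $H=f/\bar F$, taken to be $+\infty$ where $\bar F=0$, is thus nondecreasing. The claims on $G_z$ follow from $G_z(u)/u=\exp(-\int_0^zH(x_u+y)\,dy)$.

Finally, \eqref{eq:f} with $u=\frac12$ gives $f\le h_2$, and \eqref{eq:psi} gives $\psi(1/j)\ge\psi(1/k)/2$ for $2\le j\le k$.
\end{proof}

\begin{lem}\label{lem:swap}
Let $\cD$ be arbitrary, $\theta_a=0$ and $\theta_b\le-\Delta\le0$. Let $Y$ be a coordinatewise nondecreasing function of $(X_i)_{i\ne a}$. Let $E_a=\{X_a>Y\}$, and let $E_b$ be the same event with $X_a$ and $X_b$ exchanged. Then
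\[
\Pr(E_a)=\E\bar F(Y),\qquad \Pr(E_b)\le\E\bar F(Y+\Delta).
\]
\end{lem}

\begin{proof}
The equality follows by independence. Write $Y=Y(X_b)$, suppressing the other arguments. Exchanging $\zeta_a$ and $\zeta_b$ gives
$\Pr(E_b)=\Pr(\theta_b+\zeta_a>Y(\zeta_b))\le\Pr(\zeta_a-\Delta>Y(\theta_b+\zeta_b))$.
\end{proof}

Taking $Y=\max_{i\in S\setminus\{a\}}X_i$ and $\Delta=0$ shows that a best item of $S$ is a likeliest winner.

\subsection{Proof of Lemma~\ref{lem:MA}}

If $\Delta_{ab}\ge s\epsilon$, then $\Pr(b|S)/\Pr(a|S)\le1/(1+4cs\epsilon)\le1-2cs\epsilon$, because $4cs\epsilon\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:hazard}}

Translate so that $\theta_a=0$. Put $j=j(S)$, $M=\max_{i\in S\setminus\{a\}}X_i$ and $U=\bar F(M)$. Then $p:=\Pr(a|S)=\E U$. Write $p_b=\Pr(b|S)$. By Lemmas~\ref{lem:shape} and~\ref{lem:swap}, for every $v\in(0,1)$,
\begin{equation}\label{eq:gap}
p-p_b\ge\big(1-e^{-\Delta\psi(v)/v}\big)\E[U\1(U\le v)]
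\ge\frac12\min\Big\{1,\frac{\Delta\psi(v)}v\Big\}\E[U\1(U\le v)].
\end{equation}

\textbf{Case 1: $p\le1/32$.} Let $\mu(u)=\sum_{i\in S\setminus\{a\}}G_{-\theta_i}(u)$, the expected number of rivals above $x_u$. The union bound and Markov's inequality give $\mu(2p)\ge\Pr(U\le2p)\ge\frac12$. Since $\mu(u)/u$ is nondecreasing, for $2p\le u<1$ we have
\[
\Pr(U>u)=\prod_{i\in S\setminus\{a\}}(1-G_{-\theta_i}(u))\le e^{-\mu(u)}\le e^{-u/(4p)}.
\]
Take $v=16p\le\frac12$. Then
\[
\E[U\1(U>v)]=v\Pr(U>v)+\int_v^1\Pr(U>u)\,du\le20pe^{-4}<p/2.
\]
Also $1/j\le v\le32/j$, so \eqref{eq:psi} gives $\psi(v)/v\ge h_j/64$. Hence \eqref{eq:gap} yields $p-p_b\ge2^{-8}p\min\{1,\Delta h_j\}$.

\textbf{Case 2: $p>1/32$.} Now $j\le32$, so $h_j\le32h_2$. If $p_b\le p/2$ we are done. Otherwise put $w=2^{-8}$, so that $p_b>4w$. If $b$ wins, $X_a\ge x_{1-w}$ and $X_b\le x_w$, then $M=X_b$ and $w\le U\le1-w$. Each of the two side conditions fails with probability at most $w$. Thus $\Pr(w\le U\le1-w)\ge2w$.

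Take $v=1-w$. Then $\E[U\1(U\le v)]\ge2w^2$, and \eqref{eq:psi} gives $\psi(v)/v\ge wh_2\ge wh_j/32$. Hence \eqref{eq:gap} yields $p-p_b\ge2^{-29}\min\{1,\Delta h_j\}$.

So $\kappa=2^{-29}$ works. The last claim follows from $\min\{1,s\epsilon h_j\}\ge s\min\{1,\epsilon h_j\}$. \qed

\section{Appendix for Section~\ref{sec:wi}}

\subsection{Proofs of Theorem~\ref{thm:ub} and Corollary~\ref{cor:ub}}\label{app:ub}

\begin{lem}\label{lem:count}
Let $w_i$ be the number of wins of $i$ in $t$ plays of $S$. Let $p=\Pr(a|S)>0$ and $\eta\in(0,\frac12]$, and let $B$ be a set of items with $\Pr(b|S)\le(1-\eta)p$. Put $\xi=(1-\eta/2)pt$ and $\beta=e^{-\eta^2pt/8}$. Then $\Pr(w_a\le\xi)\le\beta$, and $\Pr(w_b\ge\xi)\le\beta$ for each $b\in B$. If $\eta pt\ge2$, then also $\sum_{b\in B}\Pr(w_b\ge\xi)\le2\beta/p$.
\end{lem}

\begin{proof}
The first claim is the multiplicative Chernoff bound. Let $y_b=\E w_b\le y_0:=(1-\eta)pt$. Chernoff's upper bound is $\Pr(w_b\ge\xi)\le g(y_b)$, where $g(y)=e^{\xi-y}(y/\xi)^\xi$ increases on $[0,\xi]$. From $\ln(1-x)\le-x-x^2/2$ we get $g(y_0)\le e^{-(\xi-y_0)^2/(2\xi)}\le\beta$.

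If $\eta pt\ge2$, then $y_0\le\xi-1$. Since $g(y)/y$ increases on $(0,\xi-1]$, we have $g(y_b)\le\beta y_b/y_0$. Summing and using $\sum_by_b\le t$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
\textbf{One phase.} Condition on the history before phase $\ell$, and let $a$ be a best item of $A$. Call $b$ \emph{bad} if $\Delta_{ab}\ge s_\ell\epsilon$. We show that an item that is not bad survives with probability at least $1-\delta_\ell$. This is clear if $a$ lies in no group. Otherwise let $S$ be its group, $p=\Pr(a|S)\ge1/k$ and $t=t_\ell$.

Suppose $p>4/k$. Then $\Pr(w_a\le2t/k)\le e^{-pt/8}\le\delta_\ell$. Fewer than $k/2$ items can have more than $2t/k$ wins, so $a$ survives whenever $w_a>2t/k$.

Suppose $p\le4/k$. Then $j(S)\ge k/4$, so Lemma~\ref{lem:count} applies to the bad items of $S$ with $\eta=s_\ell\bar\gamma$, and $\beta\le\delta_\ell/3$. By Markov's inequality, the probability that at least $k/2$ bad items reach $\xi$ is at most $2\beta$. So with probability at least $1-3\beta$, we have $w_a>\xi$ and fewer than $k/2$ bad items reach $\xi$. If $a$ is then deleted, all $\lceil k/2\rceil$ survivors of $S$ exceed $\xi$, and one of them is not bad.

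\textbf{The last set.} Let $a$ be a best item of the last set $S$, and let $j=j(S)$, so that $p\ge1/j$. Apply Lemma~\ref{lem:count} with $\eta=\gamma_j/2$ and $B=\{b\in S:\Delta_{ab}\ge\epsilon/2\}$. The choice of $t_*$ gives $\beta\le\delta/(6j)$ and $\eta pt_*\ge2$. So the output lies in $B$ with probability at most $(1+2j)\beta\le\delta/2$.

Extending $A$ to $S$ cannot lower its largest utility. Since $\sum_\ell s_\ell=\frac12$ and $\sum_\ell\delta_\ell=\delta/2$, the output is $\epsilon$-optimal with probability at least $1-\delta$.

\textbf{Sample complexity.} A phase deletes $\lfloor|A|/k\rfloor\lfloor k/2\rfloor\ge\frac{|A|}{2k}\cdot\frac k3=|A|/6$ items. Hence the phases use at most
\[
\sum_{\ell\ge1}\Big(\frac56\Big)^{\ell-1}\frac nk\,t_\ell
\lesssim\frac n{\bar\gamma^2}\sum_{\ell\ge1}\Big(\frac56\Big)^{\ell}\ell^4\Big(\ell+\ln\frac1\delta\Big)
\lesssim\frac n{\bar\gamma^2}\ln\frac1\delta
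\]
rounds. Adding $t_*$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ub}]
For (a), use Lemma~\ref{lem:MA} and $k\le n$. For (b), use Lemma~\ref{lem:hazard} and the bound $h_j\ge h_k/8$ for $j\ge k/4$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lbMA} and~\ref{thm:main}}\label{app:lb}

An \emph{environment} $\nu$ assigns a feedback distribution $\nu_S$ to each $k$-set $S$. We use Lemma~1 of \citet{KCG16}, with the $k$-sets as arms. It says the following. Suppose $\nu_S$ and $\nu'_S$ are mutually absolutely continuous for all $S$, the stopping time $\tau$ is almost surely finite, and the event $\mathcal E$ is determined by time $\tau$. If $N_S$ counts the plays of $S$, then
\begin{equation}\label{eq:KCG}
\sum_S\E_\nu[N_S]\,KL(\nu_S,\nu'_S)\ge kl\big({\Pr}_\nu(\mathcal E),{\Pr}_{\nu'}(\mathcal E)\big).
\end{equation}

\begin{lem}\label{lem:com}
Let $Q$ be a set of $N\ge2$ items, and let $\nu$ and $\nu^a$, $a\in Q$, be environments. Suppose that $\nu_S^a=\nu_S$ when $a\notin S$, and that $KL(\nu_S,\nu_S^a)$ and $KL(\nu_S^a,\nu_S)$ are at most $D$ when $a\in S$. Suppose an algorithm has $\E\tau\le T<\infty$ in all these environments, and outputs $a$ with probability at least $1-\delta$ in $\nu^a$. Then
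\[
T\gtrsim\frac{\max\{1,N/k\}\ln(1/\delta)+\ln N}{D}.
\]
\end{lem}

\begin{proof}
Let $I$ be the output, and let $\tau_a$ count the rounds whose set contains $a$. At least $N/2$ items $a\in Q$ have $\Pr_\nu(I=a)\le\frac12$. For each of them, \eqref{eq:KCG} with $\mathcal E=\{I\ne a\}$ gives
$D\,\E_\nu\tau_a\ge kl(\frac12,\delta)\ge\frac12\ln\frac1{4\delta}\ge\frac16\ln\frac1\delta$.
Since $\sum_{a\in Q}\tau_a\le\min\{N,k\}\tau$, we get $DT\ge\frac1{12}\max\{1,N/k\}\ln\frac1\delta$.

Some $a\in Q$ has $\Pr_\nu(I=a)\le1/N$. Applying \eqref{eq:KCG} in the other direction with $\mathcal E=\{I=a\}$ gives
$DT\ge kl(\frac78,\frac1N)\ge\frac78\ln N-0.38\ge\frac14\ln N$.
\end{proof}

In all applications, the items of $Q$ have the largest utility, $0$, in $\nu$, and $\nu^a$ raises $\theta_a$ to $\epsilon$. Then $a$ is the only $\epsilon$-optimal item in $\nu^a$.

\begin{proof}[Proof of Theorem~\ref{thm:lbMA}]
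Take Gumbel noise of scale $\sigma=(1-2c)/(4c)$. Then $\Pr(a|S)/\Pr(b|S)=e^{\Delta_{ab}/\sigma}$, so \eqref{eq:MA} holds. Take $Q=[n]$ and put $x=\epsilon/\sigma\le8c\epsilon\le1$. For $S\ni a$, the sum of the two divergences is
\[
x\Big(\frac{e^x}{e^x+k-1}-\frac1k\Big)\le\frac{x(e^x-1)}k\le\frac{2x^2}k.
\]
Apply Lemma~\ref{lem:com} with $N=n\ge k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Corollary~\ref{cor:ub}(b), since $\epsilon h_j\le\epsilon h_k\le1$. For the lower bound we use two kinds of base instance $\nu$.
\begin{itemize}
\item \emph{Flat}, with $j=k$: $Q=[n]$ and all utilities are $0$.
\item \emph{Two-level}, with $2\le j\le k/2$: $Q=[j]$, and the other items have utility $-z$, where $z=x_{1/k}-x_{1/j}$. Thus $G_z(1/j)=1/k$.
\end{itemize}
We show that in both cases one can take $D\lesssim\epsilon^2h_j^2/j$.

Fix $a\in Q$ and a $k$-set $S\ni a$. Split $S$ into the classes $\{a\}$, $(S\cap Q)\setminus\{a\}$ and $S\setminus Q$, omitting any empty class. Under both $\nu$ and $\nu^a$, the winner is uniform within its class. So the divergences equal those between the distributions of the winning class. Let $M=\max_{i\in S\setminus\{a\}}X_i$ and $p(y)=\E\bar F(M-y)$, the winning probability of $a$ when $\theta_a=y$. We claim that
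\begin{equation}\label{eq:class}
p(0)\le\frac3j,\quad\text{and under $\nu$ each class wins with probability at least }\frac{e^{-2}}j.
\end{equation}
This is clear in the flat case. In the two-level case, $S$ has at least $k/2$ items outside $Q$. For $v\ge1/j$, Lemma~\ref{lem:shape} gives $G_z(v)\ge vj/k$, so $\Pr(\bar F(M)>v)\le e^{-vj/2}$. Integrating gives $p(0)\le\frac1j+\frac2j$.

The probability that $a$ alone exceeds $x_{1/j}$ is at least $\frac1j(1-\frac1j)^{j-1}(1-\frac1k)^{k-1}\ge e^{-2}/j$. The same holds for each item of $S\cap Q$. The probability that some item of $S\setminus Q$ exceeds $x_{1/j}$ while no item of $S\cap Q$ does is at least $(1-e^{-1/2})/4\ge e^{-2}/2$. This proves \eqref{eq:class}.

By \eqref{eq:f} with $u=1/j$,
\[
p'(y)=\E f(M-y)\le h_j\big(p(y)+2/j\big).
\]
Gr\"onwall's inequality and $\epsilon h_j\le1/100$ give
\[
d:=p(\epsilon)-p(0)\le\frac5j\big(e^{\epsilon h_j}-1\big)\le\frac{6\epsilon h_j}j\le\frac{0.06}j.
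\]
When $\theta_a$ is raised, the other classes lose nonnegative amounts of probability that sum to $d$. So every class has probability at least $(e^{-2}-0.06)/j\ge1/(14j)$ in both environments. Bounding KL by the $\chi^2$ divergence, both divergences are at most $14j\cdot2d^2\le1008\,\epsilon^2h_j^2/j$.

Lemma~\ref{lem:com} now gives
\[
T_1^*\gtrsim\frac{n\ln(1/\delta)+k\ln k}{h_k^2\epsilon^2},
\qquad
T_1^*\gtrsim\frac{j\ln(j/\delta)}{h_j^2\epsilon^2}\quad(2\le j\le k/2).
\]
For $j>k/2$ we have $h_j\ge h_k/8$, so the first bound covers the remaining terms of the maximum.
\end{proof}

\section{Appendix for Section~\ref{sec:tr}}\label{app:tr}

Write $J_j=\Lambda_{j,m_j}/j$. Note that $m_k=m$.

\subsection{The algorithm for top-$m$ feedback}\label{app:tralg}

Let $C\subseteq S$ with $|C|=j\ge2$. For $i\in C$ and $r\le m_j$, let $E_{i,r}$ be the event that $i$ appears in the top-$m$ list and is among the first $r$ members of $C$ there. With $u_r=r/j$, the \emph{score} of $i$ in one play is
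\[
Z_i=\sum_{r=1}^{m_j}\omega_r\1(E_{i,r}),\qquad \omega_r=\frac{\lambda(u_r)}{j\,u_r(1-u_r)}.
\]
Let $\alpha$ and $\kappa_1$ be as in Lemma~\ref{lem:score} below. Put $\rho=\kappa\min\{1,\alpha h_2\}/k$ and $K=136/\kappa_1$. A \emph{pilot} on $S$ at level $\delta'$ plays $S$ for $\lceil8\rho^{-2}\ln(4k/\delta')\rceil$ rounds. It returns the set $C$ of items whose winning frequency is within $\rho/2$ of the largest. Modify Algorithm~\ref{alg} as follows.
\begin{itemize}
\item For each group in phase $\ell$, run a pilot at level $\delta_\ell$. If $|C|\le\lceil k/2\rceil$, keep only $C$. Otherwise play the group $\lceil K\ln(6/\delta_\ell)/(J_ks_\ell^2\epsilon^2)\rceil$ more times, and keep the $\lceil k/2\rceil$ items of $C$ with the largest mean scores.
\item For the last set, run a pilot at level $\delta/2$. If $|C|=1$, output its item. Otherwise play the set $\lceil K\epsilon^{-2}\max_{2\le j\le k}\ln(4j/\delta)/J_j\rceil$ more times, and output the item of $C$ with the largest mean score.
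\end{itemize}

\subsection{Proof of Theorem~\ref{thm:trub}}

\begin{lem}\label{lem:compare}
For $2\le j\le k$, we have $\Lambda_{k,m}\le34(k/j)^2\Lambda_{j,m_j}$.
\end{lem}

\begin{proof}
Map $r\le m$ to $r'=\max\{1,\lfloor jr/k\rfloor\}\le m_j$. Each $r'$ has at most $2k/j$ preimages, and $|r'/j-r/k|\le1/j$. By \eqref{eq:lam},
\[
\lambda(r/k)\le\lambda(r'/j)\Big(2+\frac k{jr}+\frac k{j(k-r)}\Big).
\]
Over the preimages of $r'$, the squared brackets sum to at most $3\big(\frac{8k}j+\frac{\pi^2}3\frac{k^2}{j^2}\big)\le34(k/j)^2$.
\end{proof}

\begin{lem}\label{lem:score}
There are $\alpha=\alpha(\cD,k)>0$ and an absolute $\kappa_1>0$ with the following property. Let $a$ be a best item of a $k$-set $S$. Let $a\in C\subseteq S$ with $|C|=j\ge2$, and suppose $\Delta_{ai}\le\alpha$ for all $i\in C$. Then there is $j'\in\{j,\dots,k\}$, equal to $j$ if $jm\ge k$, such that for every $\Delta\in(0,\alpha]$ there is a number $\xi$ with
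\[
\Pr(\bar Z_a\le\xi)\le e^{-\kappa_1tJ_{j'}\Delta^2},\qquad
\Pr(\bar Z_b\ge\xi)\le e^{-\kappa_1tJ_{j'}\Delta^2}\quad(b\in C,\ \Delta_{ab}\ge\Delta).
\]
Here $\bar Z_i$ is the mean score over $t$ plays.
\end{lem}

\begin{proof}
Translate so that $\theta_a=0$. Let $Y_r$ be the larger of the $r$-th largest value in $C\setminus\{a\}$ and the $m$-th largest value in $S\setminus\{a\}$. Then $E_{a,r}=\{X_a>Y_r\}$ almost surely.

We first work in the \emph{flattened} instance, marked by a subscript $0$, in which all utilities in $C$ are raised to $0$. There the items of $C$ are exchangeable, and $U_r=\bar F(Y_r)$ has a continuous distribution on $(0,1)$. We shall find $j'$ and positive numbers $L,V$, determined by $(\cD,k,m,j,j')$, such that
\begin{equation}\label{eq:LV}
\sum_r\omega_r\E_0f(Y_r)\ge L,\qquad \Var_0Z_a\le V,\qquad L^2/V\gtrsim J_{j'}.
\end{equation}
Let $\mu(u)\le ku$ be the expected number of items of $S\setminus\{a\}$ above $x_u$ in the flattened instance. Markov's inequality for the numbers of items above and below a level gives
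\begin{equation}\label{eq:tight}
{\Pr}_0(U_r\le u)\le\frac{ju}r+\frac{\mu(u)}m,\qquad
{\Pr}_0(U_r>1-w)\le\frac{(j-1)w}{j-r}.
\end{equation}

\textbf{Step 1: $jm\ge k$.} Here $u_r\le m/k$ for $r\le m_j$. By \eqref{eq:tight}, with probability at least $\frac12$ we have $U_r\ge u_r/8$ and $1-U_r\ge(1-u_r)/4$. By \eqref{eq:psi}, $\E_0f(Y_r)\ge\psi(u_r)/16$. So we may take $L=J_j/16$.

Let $q_r=\Pr_0(E_{a,r})$. The rank of $a$ within $C$ is uniform, and $a$ is in the top $m$ of $S$ with probability at least $m/k$. Hence $q_r\le u_r$ and $1-q_r\le(1-u_r)+(1-m/k)\le2(1-u_r)$. The events $E_{a,r}$ increase with $r$. So for $r\le s$, the $(r,s)$ term of the variance is
\[
\omega_r\omega_sq_r(1-q_s)\le\frac{2\lambda(u_r)\lambda(u_s)}{(j-r)s}
\le\frac2j\lambda(u_r)\lambda(u_s)\Big(\frac1{\max\{r,s\}}+\frac1{\max\{j-r,j-s\}}\Big).
\]
Hardy's inequality \citep{HLP52} states that $\sum_s(\frac1s\sum_{r\le s}y_r)^2\le4\sum_ry_r^2$ for $y_r\ge0$. With Cauchy--Schwarz it gives $\sum_{r,s}y_ry_s/\max\{r,s\}\le4\sum_ry_r^2$. Using this twice, we may take $V=16J_j$. Thus \eqref{eq:LV} holds with $j'=j$.

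\textbf{Step 2: $jm<k$.} Now $m_j=1$. Put $U=U_1$ and $q=\E_0U=\Pr_0(E_{a,1})\le1/j$. Let $v$ be a median of $U$. By \eqref{eq:tight} and Markov's inequality,
\[
\frac m{4k}\le v\le\min\Big\{\frac12,\frac2j\Big\},\qquad {\Pr}_0\Big(v\le U\le\frac34\Big)\ge\frac14.
\]
So \eqref{eq:psi} gives $\E_0f(Y_1)\ge\psi(v)/16$.

We claim that $q\le40v$. By \eqref{eq:tight}, either $jv\ge\frac14$ or $\mu(v)\ge m/4$. In the first case $q\le4v$. In the second case, since $\mu(u)/u$ is nondecreasing, $\mu(u)\ge mu/(4v)\ge2m$ for $8v\le u<1$. The event $U>u$ requires fewer than $m$ rivals above $x_u$. So Chernoff's bound gives $\Pr_0(U>u)\le e^{-\mu(u)/8}\le e^{-u/(32v)}$. Integrating gives $q\le8v+32v$.

Let $j'$ be an integer in $[j,k/m]$ nearest to $1/v$. Since $j/2\le1/v\le4k/m$, we have $\frac18\le j'v\le2$. By \eqref{eq:psi} we may take $L=\omega_1\psi(1/j')/128$ and $V=80\omega_1^2/j'$. As $m_{j'}=1$, we get $L^2/V\asymp j'\psi(1/j')^2\asymp J_{j'}$. This proves \eqref{eq:LV}.

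\textbf{Step 3: the true instance.} The density $f$ is unimodal and at most $h_2$. So shifting one utility by at most $\alpha$ changes the distribution of the values by at most $\alpha h_2$ in total variation. For $0\le z\le\alpha$, the variable $Y_r+z$ is $Y_r$ computed at the utilities $\theta_i+z$. Each of these is within $\alpha$ of its flattened value. With $W=\sum_r\omega_r$, so that $0\le Z_i\le W$, it follows that
\[
\sum_r\omega_r\E f(Y_r+z)\ge L-k\alpha h_2^2W,\qquad
\Var Z_i\le\E(Z_i-\E_0Z_i)^2\le V+k\alpha h_2W^2.
\]
Given $\cD$ and $k$, there are finitely many triples $(L,V,W)$. Choose $\alpha$ so that $k\alpha h_2^2W\le L/2$, $k\alpha h_2W^2\le V$ and $\alpha WL\le V$ for all of them. Then $\Var Z_i\le2V$, and Lemma~\ref{lem:swap} gives
\[
\E Z_a-\E Z_b\ge\sum_r\omega_r\int_0^\Delta\E f(Y_r+z)\,dz\ge L\Delta/2.
\]
Take $\xi=\E Z_a-L\Delta/4$. Bernstein's inequality bounds each of the two probabilities by
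\[
\exp\Big(-\frac{t(L\Delta/4)^2}{4V+WL\Delta/6}\Big)\le\exp\Big(-\frac{tL^2\Delta^2}{80V}\Big).
\]
The last part of \eqref{eq:LV} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trub}]
Take $\epsilon\le\alpha$. By Hoeffding's inequality, with probability at least $1-\delta'/2$ a pilot estimates all winning probabilities with error below $\rho/4$. Then $C$ contains every best item $a$ of $S$, and each $b\in C$ has $\Pr(a|S)-\Pr(b|S)<\rho$. By Lemma~\ref{lem:hazard} this forces $\Delta_{ab}<\alpha$. So Lemma~\ref{lem:score} applies to the later plays, conditionally on the pilot.

In phase $\ell$, consider the group containing a best item $a$ of $A$. If $|C|\le\lceil k/2\rceil$, then $a$ survives. Otherwise $j=|C|>k/2$, so $jm\ge k$ and $j'=j$. Lemma~\ref{lem:compare} gives $J_j\ge J_k/136$. With $\Delta=s_\ell\epsilon$, each probability in Lemma~\ref{lem:score} is at most $\delta_\ell/6$. The Markov argument in the proof of Theorem~\ref{thm:ub} shows that an item within $s_\ell\epsilon$ of $a$ survives, except with probability $\delta_\ell/2$. Including the pilot, the phase fails with probability at most $\delta_\ell$.

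In the last set, take $\Delta=\epsilon/2$. Each probability in Lemma~\ref{lem:score} is at most $\delta/(4j')$, and there are at most $|C|\le j'$ of them. Including the pilot, this step fails with probability at most $\delta/2$. Correctness follows as in Theorem~\ref{thm:ub}.

Each phase again deletes at least a sixth of $A$. So the scoring rounds, apart from rounding up, sum to the stated bound. The pilots and the rounding cost $O(\frac nk\rho^{-2}\ln\frac k\delta)$ rounds. This is at most $n\ln(1/\delta)/(\Lambda_{k,m}\epsilon^2)$ once $\epsilon$ is below a threshold that depends only on $\cD$ and $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trlb}}

\begin{lem}\label{lem:fisher}
Let $1\le r<j$. Let $P_y$ be the distribution of the top-$r$ list of $j$ items when one item $a$ has utility $y$ and the others have utility $0$. For all small enough $y>0$, both $KL(P_0,P_y)$ and $KL(P_y,P_0)$ are at most $10y^2\Lambda_{j,r}/j$.
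\end{lem}

\begin{proof}
Given the position of $a$ in the list, or its absence, the list is uniformly distributed. So only this position matters. Let $Y_i$ be the $i$-th largest of the other $j-1$ values, so that $B_i=\bar F(Y_i)$ is Beta$(i,j-i)$. The probability that $a$ has rank at most $i$ is $\E\bar F(Y_i-y)$. By dominated convergence, its derivative at $0$ is $b_i=\E\psi(B_i)$. Jensen's inequality gives $b_i\le\psi(i/j)$.

Put $b_0=0$ and $v=r/j$. All $r+1$ outcomes have positive probability at $y=0$. So both divergences equal $(\mathcal I/2+o(1))y^2$, where
\[
\mathcal I=j\sum_{i=1}^r(b_i-b_{i-1})^2+\frac{b_r^2}{1-v}.
\]
It suffices to show that $\mathcal I\le10\Lambda_{j,r}/j$.

First, $jb_1\le\lambda(1/j)$. For $2\le i\le r$, let $U$ be Beta$(i,j-i+1)$. Its density vanishes at $0$ and $1$, and its derivative is $j$ times the density of $B_{i-1}$ minus $j$ times the density of $B_i$. Integration by parts gives $j(b_i-b_{i-1})=\E\psi'(U)$. Concavity and positivity give $-\frac{\psi(u)}{1-u}\le\psi'(u)\le\frac{\psi(u)}u$, so $|\psi'|\le\lambda$. Since $\E\frac1U=\frac j{i-1}$ and $\E\frac1{1-U}=\frac j{j-i}$, \eqref{eq:lam} yields
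\[
j|b_i-b_{i-1}|\le\lambda(i/j)\Big(\frac i{i-1}+1\Big)\le3\lambda(i/j).
\]
So the first part of $\mathcal I$ is at most $9\Lambda_{j,r}/j$.

For $i\le r$, \eqref{eq:psi} gives $\lambda(i/j)\ge\frac{\psi(v)}{v(1-i/j)}$. Therefore
\[
\frac{\Lambda_{j,r}}j\ge\frac{\psi(v)^2}{v^2}\int_0^v\frac{du}{(1-u)^2}=\frac{\psi(v)^2}{v(1-v)}\ge\frac{b_r^2}{1-v}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trlb}]
Choose $\epsilon_0$ so that Lemma~\ref{lem:fisher} holds for all $y\le\epsilon_0$ and $r<j\le k$. Consider a PAC algorithm with worst-case expected number of rounds $T<\infty$. Lemma~\ref{lem:com} with $Q=[n]$ and $D=10\epsilon^2\Lambda_{k,m}/k$ gives the first term.

For the second term, take $Q=[j]$, give the other items utility $-z$, and let $z\to\infty$. The environments $\nu$ and $\nu^a$ converge to limits in which the items of $S\cap Q$ come first, sorted by value, followed by the rest in uniformly random order. For each fixed $t$, the distribution of the first $t$ rounds converges too. So in the limits, $\E\min\{\tau,t\}\le T$ and $\Pr_{\nu^a}(\tau\le t,\ I\ne a)\le\delta$. Letting $t\to\infty$ shows that the algorithm meets the hypotheses of Lemma~\ref{lem:com} in the limiting environments.

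In these environments, the feedback from any set is a randomized function of a full ranking of $Q$. By data processing and Lemma~\ref{lem:fisher}, we may take $D=10\epsilon^2\Lambda_{j,j-1}/j$. Lemma~\ref{lem:com} with $N=j$ gives the second term.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tr}}

(a) If $m=k-1$, then $m_j=j-1$ for all $j$. The term $k\ln k/\Lambda_{k,m}$ is covered by $j=k$.

(b) By Lemma~\ref{lem:compare} and $\ln(j/\delta)\le j\ln(1/\delta)$,
\[
\frac{j\ln(j/\delta)}{\Lambda_{j,m_j}}\le\frac{34k^2\ln(1/\delta)}{\Lambda_{k,m}}.
\]
So for $n\ge k^2$, the first term dominates the upper bound.

(c) Both bounds are unchanged when the noise and $\epsilon$ are rescaled together, so take unit scale. With $v=r/j$, the densities give the following orders of magnitude. The Gaussian row uses Mills' ratio.
\begin{center}
\begin{tabular}{lcc}
\toprule
Noise & $\lambda(u)^2$ & $\Lambda_{j,r}/j$\\
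\midrule
Gumbel & $u^{-2}\ln^2(1-u)$ & $v$\\
Exponential & $(1-u)^{-2}$ & $v/(1-v)$\\
Gamma$(2,1)$ & $(1-u)^{-1}$ & $\ln\frac1{1-v}$\\
Gaussian & $\ln\frac{e}{\min\{u,1-u\}}$ & $v\ln(e/v)$\\
Uniform & $u^{-2}(1-u)^{-2}$ & $j$\\
\bottomrule
\end{tabular}
\end{center}
We claim that $J_j\gtrsim\min\{J_k,\ln j\}$ in every row. This is clear for uniform noise. In the other rows, the last column increases with $v$, and changes by a bounded factor when the odds $v/(1-v)$ do. Take $v=m_j/j$, so that $v\ge m/(2k)$ and $1-v\le(1-m/k)+1/j$.

If $1-m/k\ge1/j$, the odds of $v$ are at least a quarter of those of $m/k$, and $J_j\gtrsim J_k$. Otherwise $m_j=j-1$. Then $J_j\asymp1\gtrsim J_k$ for Gumbel and Gaussian noise, and $J_j\gtrsim\ln j$ for exponential and Gamma noise. This proves the claim.

Theorem~\ref{thm:trub} therefore gives
\[
T_m^*\lesssim\frac1{\epsilon^2}\Big(\frac{n\ln(1/\delta)+k\ln k}{\Lambda_{k,m}}+\ln\frac1\delta\Big).
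\]
Theorem~\ref{thm:trlb}, with $j=2$ in the maximum, gives the same order. The last two columns of Table~\ref{tab} list the order of $\Lambda_{k,m}$. The winner column lists the order of $h_k^2$ and follows from Theorem~\ref{thm:main}. \qed

\end{document}
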